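\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}_\ell}

\title{A Short Proof of the Minimax Rate for Local Medians\\ under Huber's $\epsilon$-contamination Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Du, Wang, Balakrishnan, Ravikumar and Singh (2018) is that smoothing local medians estimates a $\beta$-smooth function on $[0,1]^d$ with squared error $O(n^{-2\beta/(2\beta+d)}+\epsilon^2)$ under Huber's contamination model. We give a short proof. A quantile coupling places every contaminated median within $5\epsilon$ of a symmetric variable built from clean Gaussian noise, so outliers never have to be counted or conditioned on. Their theorems for binning and for kernel smoothing follow in a few lines each. Their theorem for local polynomials follows from one recursion. That theorem is false as printed for $d\ge2$ and for the Sobolev exponent $p=1$. In those cases we repair the estimator, and so obtain the claimed rate in polynomial time over the whole claimed range of parameters.
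\end{abstract}

\section{Introduction}

In fixed design nonparametric regression, a function $f:[0,1]^d\to\mathbb R$ is observed with noise at the $n=N^d$ points $x_i$ of the grid $\{1/N,\dots,1\}^d$, and an estimate is judged by its squared $L^2$ error. For Gaussian noise and smoothness $\beta$, the best error is of order $n^{-2\beta/(2\beta+d)}$ \citep{stone,nemirovski}. The usual linear smoothers can be ruined by one wild response. Following \citet{huber}, we allow such responses by assuming that the observations are independent with
\[
y_i\sim(1-\epsilon)\,\mathcal N(f(x_i),1)+\epsilon\,Q_i ,
\]
where the distributions $Q_i$ are arbitrary. We write $\xi_i=y_i-f(x_i)$.

\citet{du} cut the cube into the $m^d$ bins $B_j=\prod_k[\frac{j_k-1}m,\frac{j_k}m)$, $j\in[m]^d$; we close the last intervals at $1$. They attach the median $z_j$ of the responses in $B_j$ to the node $u_j=j/m$, and then smooth the medians. Their Theorems 1--3 bound the error of three such estimators by a multiple of $n^{-2\beta/(2\beta+d)}+\epsilon^2$, where the coefficient of $\epsilon^2$ does not depend on the radius $L$ of the function class.

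Their analysis counts the outliers in each bin, conditions on the counts, and traps each median between two off-center Gaussian order statistics. It then appeals to moments of order statistics to bound the mean and variance of the contaminated median. For local polynomials it also imports an eigenvalue bound and the risk bound for uncontaminated data.

\paragraph{Our contributions:}
We replace this analysis of the noise by one inequality. If $\Phi$ is the standard normal distribution function, there are independent uniform variables $U_i$ with
\begin{equation}\label{eq:key}
|\Phi(\xi_i)-U_i|\le\epsilon\qquad\text{for every }i.
\end{equation}
Thus a few arbitrarily large errors become a uniformly small perturbation of the whole sample, and such a perturbation passes directly through a median. We need no moment of a contaminated median. The outside tools are Hoeffding's inequality, Taylor's theorem and, for Sobolev classes, two textbook facts stated in Section~\ref{sec:classes}.

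Our Theorems~\ref{thm:bin}--\ref{thm:lpr} are numbered as in \citet{du}. The first two have the same estimators, tuning and conclusions as theirs. For $d=1$ the third also covers their estimator and tuning, on H\"older classes and on Sobolev norm balls with $p\ge2$. Section~\ref{sec:problems} shows that their third theorem needs a correction in the other cases. For $d\ge2$ we change $m$ and apply their fit $\lceil d/2\rceil$ times to successive residuals. For $p=1$ we also let the bandwidth vary (Theorem~\ref{thm:one}).

\subsection{Related work}

Smoothing bin medians, and separating signal from noise by inequality \eqref{eq:med} below, go back at least to \citet{bcz}; see \citet{levine} for a multivariate version. These papers also use a quantile coupling. Theirs matches the median of i.i.d.\ noise with a single normal variable and rests on moderate deviations, whereas ours is the elementary coupling of individual observations. That contamination moves quantile levels by at most $\epsilon$ is classical, and underlies the bias bound for the median in \citet{huber}.

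Refitting a polynomial to bin medians of residuals is the method of \citet{kkp}, extended to several variables by \citet{arora}. We borrow this idea and its geometric error recursion. They fit in the supremum norm and obtain an error proportional to the noise level. We fit by least squares, so that the symmetric part of the noise averages out.

Among other approaches, \citet{gao} obtains the optimal rate for univariate Sobolev balls with random design by maximizing regression depth, without an efficient algorithm. \citet{lineykov} treat general star-shaped classes and a stronger adversary through local entropy, with contamination term $\epsilon^2\log^2(e/\epsilon)$ under sub-Gaussian assumptions. Local polynomial $M$-estimators are studied by \citet{chaudhuri} and \citet{cl}. We know of no other proof of the theorems of \citet{du}.

\subsection{Function Classes}\label{sec:classes}

Distances between points are in the maximum norm. Let $\ell=\lfloor\beta\rfloor$, and let $\cP$ be the space of polynomials of degree at most $\ell$.

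\begin{defn}
The H\"older class $\Lambda(\beta,L)$ consists of the functions such that, for all $x\ne x'$,
\[
\sum_{|\alpha|\le\ell}|\partial^\alpha f(x)|+\sum_{|\alpha|=\ell}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{\|x-x'\|^{\beta-\ell}}\le L .
\]
\end{defn}
Such a function satisfies $|f(x)-f(x')|\le L\|x-x'\|^{\min(\beta,1)}$. Its Taylor polynomial of degree $\ell$ at $x$ has error at most $L\|x-x'\|^\beta$ at $x'$.

\begin{defn}
For positive integers $\beta,p$, the Sobolev class $\Sigma(\beta,p,L)$ consists of the $f\in W^{\beta,p}$ with $\|D^\beta f\|_p\le L$.
\end{defn}
Like \citet{du}, we always assume $(\beta-1)p\ge d$. We do not need their further condition $p\ge d$. We use two facts about (the continuous version of) $f\in W^{\beta,p}$.
\begin{itemize}
\item[(S1)] On a box $R$ with sides in $[h/2,3h]$, some polynomial $q$ of degree less than $\beta$ satisfies $\sup_R|f-q|\le Ch^{\beta-d/p}\|D^\beta f\|_{L^p(R)}$ \citep[Proposition 4.3.2]{bs}.
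\item[(S2)] For $0<\gamma<1$, $|f(x)-f(x')|\le C_\gamma\|f\|_{W^{\beta,p}}\|x-x'\|^\gamma$ \citep[Theorem 4.12]{af}.
\end{itemize}

\paragraph{Conventions.}
The bandwidth and the target rate are
\[
h\asymp(nL^2)^{-\frac1{2\beta+d}},\qquad
r_n^2:=L^{\frac{2d}{2\beta+d}}n^{-\frac{2\beta}{2\beta+d}}\asymp L^2h^{2\beta}\asymp\frac1{nh^d}.
\]
Constants $C$, and those hidden in $\lesssim$, may depend on $\beta,d,p$, the kernel and the constants in the tuning. They never depend on $n,\epsilon,L,f$ or the $Q_i$.

We assume $\epsilon\le1/4$, as in the lemma on which the theorems of \citet{du} rest. We also assume $n\ge n_0$, where $n_0$ may depend on $L$ and on the same quantities as $C$. This condition is implicit in their statements: a lone observation is an outlier with probability $\epsilon$.

\section{The One-pass Estimator and Its Problems}\label{sec:problems}

For a query point $x$, let $J=\{j:\|u_j-x\|\le h\}$. For $v\in\mathbb R^J$, let $\Pi v\in\cP$ be the least squares fit to the points $(u_j,v_j)$. Theorem 3 of \citet{du} concerns $\tilde f_1(x)=(\Pi z)(x)$ with $m\asymp\sqrt n/\sqrt[4]{\log n}$. The following examples explain our corrections. No later proof depends on them.

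\paragraph{Example I: Too Many Bins}
If $d\ge3$, then $m^d\gg n$ and most bins are empty. If $d=2$, there are about $n/\sqrt{\log n}$ bins with $O(\sqrt{\log n})$ points each. For $\epsilon=1/4$, some bin then contains only outliers with probability tending to one. Take $f=0$ and $Q_i=\mathcal N(0,M^2)$, and condition on the positions of the outliers. The median $z_j$ of such a bin is $M$ times a continuous variable independent of the other medians. It enters $\tilde f_1$ linearly, with positive weight near $u_j$. So the error tends to infinity in probability as $M\to\infty$.

\paragraph{Example II: A Linear Function}
Let $\epsilon=0$, let $f$ be $\kappa>0$ times the first coordinate, and let $m$ divide $N$, with $mh\ge1$. In an interior bin, $z_j$ is symmetric about $f(u_j)-\kappa\Delta$, where $\Delta=\frac1{2m}+\frac1{2N}\ge n^{-1/d}$. Since $\Pi$ reproduces affine functions, the average of $\tilde f_1-f$ over $[\frac14,\frac34]^d$ is symmetric about $-\kappa\Delta$. Hence $\|\tilde f_1-f\|_2\gtrsim\kappa n^{-1/d}$ with probability at least $1/2$. For $\kappa=L/2$ we have $f\in\Lambda(\beta,L)$, so no such $m$ gives the rate when $\beta(d-2)>d$. In $\Sigma(\beta,p,L)$ the slope $\kappa$ is unrestricted, so no bound for $\tilde f_1$ is uniform over that class.

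\paragraph{Example III: A Narrow Bump}
Linear smoothers are known to be suboptimal for $p<2$ \citep{dj}, and taking medians does not help. Let $d=p=1$ and $\epsilon=0$. For a small constant $\theta$, the class contains a bump with support of length $2\theta h$ and a plateau of length $\theta h$ at height $H\asymp L(\theta h)^{\beta-1}$. Lemmas~\ref{lem:main} and~\ref{lem:poly} below, with \eqref{eq:med} and \eqref{eq:var}, give $|\tilde f_1|\le C\sqrt\theta H$ up to a term of $L^2$ norm $O_P(r_n)$. So the $L^2$ error is at least of order $H\sqrt{\theta h}\asymp r_n/\sqrt h$.

\section{Local Binning Medians}

Let $\med_j(v)$ be the median of $\{v_i:x_i\in B_j\}$, with the two middle values averaged when their number is even. Thus $z_j=\med_j(y)$. Let $s$ be the smallest number of design points in a bin. The following lemma is the only place where contamination enters the upper bounds.

\begin{lem}\label{lem:main}
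The data can be realized together with independent symmetric variables $W_j$, satisfying $\E W_j^2\le(\E W_j^4)^{1/2}\le25/s$, so that the event
\[
G=\{\,|\med_j(\xi)-W_j|\le5\epsilon\ \text{ for all }j\,\}
\]
has probability at least $1-2m^de^{-s/32}$.
\end{lem}

The differences $\med_j(\xi)-W_j$ may be biased and may depend on $W$. This is harmless because they are uniformly small. The first consequence concerns the step function $\hat f$ that equals $z_j$ on $B_j$.

\begin{thm}\label{thm:bin}
Let $f\in\Lambda(\beta,L)$ with $0<\beta\le1$, and let $m\asymp(nL^2)^{1/(2\beta+d)}$. With probability at least $0.9$,
\[
\|\hat f-f\|_2^2\le C(r_n^2+\epsilon^2).
\]
For $m=\lceil(nL^2)^{1/(2\beta+d)}\rceil$ the constant is absolute.
\end{thm}

\section{Post-processing for Higher Smoothness}

\subsection{Kernel Smoothing}

Let $d=1$. Let $K\in L^2$ be supported on $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le\ell$. Put $K_h=h^{-1}K(\cdot/h)$. The kernel estimator of \citet{du} is
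\[
\check f(x)=\sum_jw_j(x)z_j,\qquad w_j(x)=\int_{B_j}K_h(x-u)\,du .
\]
In other words, $\check f=K_h*\hat f$.

\begin{thm}\label{thm:kernel}
Let $f\in\Lambda(\beta,L)$ with $\beta>1$, let $m\asymp\sqrt n/\sqrt[4]{\log n}$, and let $h<c<1/2$. With probability at least $0.9$,
\[
\int_c^{1-c}|\check f(x)-f(x)|^2\,dx\le C(r_n^2+\epsilon^2).
\]
\end{thm}

\subsection{Local Polynomial Regression}

For a query point $x$, take $J$ and $\Pi$ as in Section~\ref{sec:problems}. The estimator with $T$ passes is
\begin{equation}\label{eq:iter}
g_0=0,\qquad g_{t+1}=g_t+\Pi\big(\med_j(y-g_t)\big)_{j\in J},\qquad\tilde f_T(x)=g_T(x).
\end{equation}
Here $y-g_t$ has entries $y_i-g_t(x_i)$. The first pass is the estimator of \citet{du}. Each pass takes time linear in the number of observations it uses, and none requires knowledge of $\epsilon$.

\begin{thm}\label{thm:lpr}
Let $f\in\Lambda(\beta,L)$ with $\beta>1$, or let $f\in\Sigma(\beta,p,L)$ with $p\ge2$. Let $m\asymp(n/\log^2n)^{1/d}$; for $d=1$, the choice $m\asymp\sqrt n/\sqrt[4]{\log n}$ is also allowed. Then, with probability at least $0.9$,
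\[
\|\tilde f_T-f\|_2^2\le C(r_n^2+\epsilon^2)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $T\ge d/2$. For Sobolev $f$, the threshold $n_0$ then also depends on a bound for $\|f\|_{W^{\beta,p}}$.
\item[(b)] $T\ge\log_2(2+n\max_j|z_j|)$. The threshold $n_0$ is then uniform over the whole class.
\end{itemize}
\end{thm}

\begin{rem}
One pass suffices for $d\le2$. Example~II shows that with one pass the dependence on the full Sobolev norm cannot be removed.
\end{rem}

For the remaining case $p=1$ we vary the bandwidth, in the manner of \citet{lms} and \citet{gn}. Let $A$ be the constant of Lemma~\ref{lem:poly}, let $h_k=2^{-k}h$, and let $k^*$ be the last $k$ with $mh_k\ge2A$. For $0\le k\le k^*$, let $I_k$ be the closed interval of radius $\lambda_k=2^{(d+1/2)k}r_n$ around the estimate \eqref{eq:iter} with bandwidth $h_k$ and $T$ as in (b). Start at the center of $I_0$, move to the nearest point of $I_1$, then of $I_2$, and so on. Call the final point $\bar f(x)$.

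\begin{thm}\label{thm:one}
Let $f\in\Sigma(\beta,1,L)$ and $m\asymp(n/\log^2n)^{1/d}$. With probability at least $0.9$, $\|\bar f-f\|_2^2\le C(r_n^2+\epsilon^2)$.
\end{thm}

\section{Minimax lower bounds}

We recall why these rates are optimal; nothing in this section is new. Taking $Q_i=\mathcal N(f(x_i),1)$ gives the uncontaminated model, so the classical lower bound of order $n^{-2\beta/(2\beta+d)}$ applies \citep{stone,nemirovski}.

The term $\epsilon^2$ comes from the two-point argument of \citet{cgr}. Let $\mu=\min(\epsilon,L)$ and $\varphi=\Phi'$. The function $(1-\epsilon)\max\{\varphi(t),\varphi(t-\mu)\}$ has integral at most $(1-\epsilon)(1+\mu)\le1$. Its normalization is therefore an $\epsilon$-contamination of both $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. So the constant functions $0$ and $\mu$ can generate the same data. For one of them, any estimator has $L^2$ error at least $\mu/2$ with probability at least $1/2$.

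\appendix
\section{Proofs}

\subsection{Useful Facts}

An order statistic is monotone in each entry and commutes with adding a constant. It is therefore $1$-Lipschitz in the maximum norm. In particular, for every constant $c$,
\begin{equation}\label{eq:med}
|\med_j(\xi+v)-\med_j(\xi)-c|\le\max_{x_i\in B_j}|v_i-c| .
\end{equation}

Every choice of $m$ in our theorems has $n/m^d\gtrsim\log^2n$ for large $n$. Hence, for $n\ge n_0$, we have $s\ge(N/m-1)^d\ge n/(2m^d)$, and Lemma~\ref{lem:main} gives $\prob(G)\ge0.95$. By Markov's inequality, each theorem follows once the squared error times $\mathbf 1_G$ has expectation $O(r_n^2+\epsilon^2)$.

\subsection{Proof of Lemma~\ref{lem:main}}

The distribution function $F_i$ of $\xi_i$ satisfies $|F_i-\Phi|\le\epsilon$. Realize $\xi_i=F_i^{-1}(U_i)$ with independent $U_i$ uniform on $(0,1)$. Then $F_i(\xi_i-)\le U_i\le F_i(\xi_i)$, which gives \eqref{eq:key}. Since $\Phi$ is increasing, the order statistics within a bin also satisfy
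\[
|\Phi(\xi_{(k)})-U_{(k)}|\le\epsilon .
\]

Let $\tau_j$ be the maximum of $|U_{(k)}-\frac12|$ over the one or two middle ranks $k$ of bin $j$, and set
\[
W_j=\med_j\big(\Phi^{-1}(U)\big)\,\mathbf 1\{\tau_j\le\tfrac18\}.
\]
These variables are independent, and the reflection $U\mapsto1-U$ shows that they are symmetric.

If $\tau_j\le\frac18$, then for the middle ranks both $U_{(k)}$ and $\Phi(\xi_{(k)})$ lie in $[\frac18,\frac78]$. On this interval $\Phi^{-1}$ is $5$-Lipschitz, because $\Phi^{-1}(\frac78)<1.16$ and $\Phi'(1.16)>\frac15$. Hence $|\med_j(\xi)-W_j|\le5\epsilon$ whenever $\tau_j\le\frac18$, and $|W_j|\le5\tau_j$ always.

Finally, $\tau_j>t$ forces at least half of the $U_i$ in the bin to lie above $\frac12+t$, or at least half to lie below $\frac12-t$. Hoeffding's inequality gives $\prob(\tau_j>t)\le2e^{-2st^2}$. A union bound at $t=\frac18$ gives the bound on $\prob(G)$, and $\E\tau_j^4\le\int_0^\infty8t^3e^{-2st^2}dt=s^{-2}$ gives the moments. \qed

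\subsection{Proof of Theorem~\ref{thm:bin}}

Apply \eqref{eq:med} with $v_i=f(x_i)$ and $c=f(x)$. On $G$, for any $\beta>0$ and $x\in B_j$,
\begin{equation}\label{eq:step}
|\hat f(x)-f(x)-W_j|\le Lm^{-\min(\beta,1)}+5\epsilon .
\end{equation}
For $\beta\le1$ this gives $\E\big[\|\hat f-f\|_2^2\mathbf 1_G\big]\le3(L^2m^{-2\beta}+25\epsilon^2+50m^d/n)\lesssim r_n^2+\epsilon^2$. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

On $[c,1-c]$, Taylor's theorem and the moment conditions give $|K_h*f-f|\le\|K\|_1Lh^\beta$. Convolving \eqref{eq:step} with $K_h$, we find that on $G$
\[
|\check f(x)-f(x)|\le\|K\|_1\Big(Lh^\beta+\frac Lm+5\epsilon\Big)+\Big|\sum_jw_j(x)W_j\Big| .
\]
By Cauchy--Schwarz, $\sum_jw_j(x)^2\le\|K\|_2^2/(mh)$. So the last term has second moment at most $25\|K\|_2^2/(smh)\lesssim1/(nh)\asymp r_n^2$. Also $Lh^\beta\asymp r_n$ and $L/m=o(r_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lpr}}

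Fix $x$, and let $R$ be the closure of $\bigcup_{j\in J}B_j$. If $1/m\le h\le1/2$, then $R$ is a box containing $x$ with sides in $[h/2,3h]$, and $|J|\ge(mh/2)^d$. Write $\|v\|_J^2=|J|^{-1}\sum_{j\in J}v_j^2$, where a polynomial is identified with its values at the nodes. Let $\Lip$ denote the Lipschitz constant on $R$.

\begin{lem}\label{lem:poly}
There is $A=A(\ell,d)\ge1$ such that, if $A/m\le h\le1/2$, every $g\in\cP$ satisfies
\[
\sup_R|g|+h\Lip(g)\le A\|g\|_J .
\]
\end{lem}
\begin{proof}
Call the left side $S$. Rescale $R$ to the unit cube. By equivalence of norms on $\cP$, for a suitable $A$, the number $S$ is at most $A/2$ times the root mean square of $g$ on $R$. That root mean square is at most $\|g\|_J+\Lip(g)/m\le\|g\|_J+S/A$. Rearrange.
\end{proof}

In particular $\Pi$ is well defined. It is an orthogonal projection for $\|\cdot\|_J$ with trace $\dim\cP$, so
\begin{equation}\label{eq:var}
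\E\|\Pi W\|_J^2\le\frac{25\dim\cP}{s|J|}\lesssim\frac1{nh^d}.
\end{equation}

\paragraph{The recursion.}
Let $q\in\cP$ be a best uniform approximation to $f$ on $R$, with error $a=a(x)$. Put
\[
\delta_t=\|g_t-q\|_J,\qquad b=\|\Pi W\|_J+a+5\epsilon,\qquad\rho=\frac A{mh},\qquad\omega=\max_j\sup_{B_j}|f-f(u_j)| .
\]
Since $mh\to\infty$, we may assume $\rho\le\frac12$. As $\Pi$ fixes polynomials,
\[
g_{t+1}-q=\Pi W+\Pi e,\qquad e_j=\med_j(y-g_t)-(q-g_t)(u_j)-W_j .
\]
On $G$, inequality \eqref{eq:med} with $v=f-g_t$ gives
\[
|e_j|\le5\epsilon+\sup_{B_j}|f-g_t-(q-g_t)(u_j)| .
\]
The supremum is at most $a+\Lip(q-g_t)/m\le a+\rho\delta_t$. For $t=0$ it is also at most $a+\omega$. Therefore
\begin{equation}\label{eq:rec}
\delta_{t+1}\le b+\rho\delta_t,\qquad\delta_1\le b+\omega .
\end{equation}
These inequalities hold at every outcome in $G$, so reusing the data in each pass causes no difficulty.

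\paragraph{The number of passes.}
In case (a), \eqref{eq:rec} gives $\delta_T\le2b+\rho^{T-1}\omega$. Take $\gamma=1-1/(4\beta+2d)$. The Lipschitz bound, or (S2), gives $\omega\le Mm^{-\gamma}$ with $M=L$ or $M=C\|f\|_{W^{\beta,p}}$. For $m^d\asymp n/\log^2n$,
\[
\rho^{T-1}\omega\le\rho^{d/2-1}\omega\lesssim Mhm^{1-\gamma}(mh)^{-d/2}\asymp(Mhm^{1-\gamma}\log n)\,r_n=o(r_n).
\]
For $d=1$ and $m\asymp\sqrt n/\sqrt[4]{\log n}$, we already have $\omega=o(r_n)$, because $\gamma/2>\beta/(2\beta+1)$.

In case (b), let $Y=\max_j|z_j|$. Then $\delta_0\le\|g_1\|_J+\delta_1\le Y+b+\delta_0/2$, so $\delta_0\le2(Y+b)$. Hence $\delta_T\le2b+2^{-T}\delta_0\le3b+2/n$.

In both cases $\delta_T\le3b+r_n$ for $n\ge n_0$. By Lemma~\ref{lem:poly}, on $G$,
\begin{equation}\label{eq:point}
|\tilde f_T(x)-f(x)|\le a+A\delta_T\le4A\big(\|\Pi W\|_J+a(x)+5\epsilon+r_n\big).
\end{equation}

\paragraph{Integration.}
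For H\"older $f$, Taylor's theorem gives $a(x)\lesssim Lh^\beta$. For Sobolev $f$, integrate the $p$-th power of (S1) over $x$. A given point lies in $R$ only for a set of $x$ of measure at most $(6h)^d$, so
\begin{equation}\label{eq:bias}
\|a\|_p\lesssim Lh^\beta .
\end{equation}
Since $p\ge2$, we have $\|a\|_2\lesssim r_n$ for both classes. Now square \eqref{eq:point}, integrate over $x$, and use \eqref{eq:var}. \qed

\begin{rem}
As in the proof of \citet{du}, the coefficient of $\epsilon^2$ depends on $\ell$ and $d$. To make it a numerical constant, group the bins into disjoint boxes with sides in $[h/2,3h]$ and use $g_T$ on the whole of each box. The same recursion applies, and the root mean square error on a box is at most $a+(1+\rho)\delta_T$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:one}}

Here $\beta\ge d+1$. The proofs of \eqref{eq:point} in case (b) and of \eqref{eq:bias} apply to $p=1$ and to every bandwidth $h_k$. Let $a_k$ and $\nu_k$ be $4A$ times the values of $a(x)$ and $\|\Pi W\|_J$ at bandwidth $h_k$. The boxes are nested, so $a_k$ is nonincreasing in $k$. Put
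\[
\eta=4A(5\epsilon+r_n)+\max_k(\nu_k-\lambda_k)_+ .
\]
On $G$, by \eqref{eq:point}, some point of $I_k$ is within $a_k+\eta$ of $f(x)$, and every point of $I_k$ is within $a_k+2\lambda_k+\eta$. If two intervals meet, projection onto one maps the other into itself. Hence
\[
|\bar f(x)-f(x)|\le a_k+2\lambda_k+\eta\qquad\text{for every }k.
\]

Choose the first $k$ with $a_k\le\lambda_k$. It exists because $a_{k^*}\lesssim L/m$ by (S1), while $\lambda_{k^*}\gtrsim(nh_{k^*}^d)^{-1/2}\asymp1/\log n$. Either $k=0$ and $\lambda_k=r_n$, or $\lambda_k^2\lesssim\lambda_{k-1}^2\le\lambda_{k-1}a_{k-1}$. Thus
\[
|\bar f(x)-f(x)|^2\lesssim r_n^2+\sum_k\lambda_ka_k+\eta^2 .
\]
By \eqref{eq:bias}, the integral of the sum over $x$ is at most $Cr_n^2\sum_k2^{(d+1/2-\beta)k}\lesssim r_n^2$.

For a Euclidean unit vector $v$, independence and symmetry give $\E\langle v,W\rangle^4\le3(25/s)^2$. Expanding $\Pi W$ in an orthonormal basis yields $\E\nu_k^4\lesssim(nh_k^d)^{-2}\asymp2^{2dk}r_n^4$. Consequently
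\[
\E\max_k(\nu_k-\lambda_k)_+^2\le\sum_k\frac{\E\nu_k^4}{\lambda_k^2}\lesssim r_n^2\sum_k2^{-k},
\]
and so $\E\eta^2\lesssim r_n^2+\epsilon^2$ uniformly in $x$. \qed

\end{document}
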